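\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\Bc}{B_{\mathrm c}}
\newcommand{\Be}{B_{\mathrm e}}
\newcommand{\Bs}{B_{\mathrm s}}
\newcommand{\nuc}{\nu_{\mathrm c}}
\newcommand{\nue}{\nu_{\mathrm e}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Optimal subspace-angle bounds for excitation]{Optimal subspace-angle bounds
for the excitation of control-affine systems}
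\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error bounds for bilinear extended dynamic mode decomposition (EDMD) depend on the
smallest singular value of an input-data matrix. For $m+1$ inputs in $\R^m$, Schmitz et
al.\ bounded its square from below using the norms of $m$ linearly independent inputs and
$m$ subspace angles. For $m\ge2$, we determine the best possible bound in terms of these
norms and angles. Its exact evaluation is NP-hard, but a second-order cone program yields
it up to the factor $1+1/m$, and two scalar recursions yield it up to the factor~$5$. All
three bounds dominate the known one. For any number of inputs whose coordinates in the
basis of the $m$ independent ones are known, we give a bound within the factor $\pi/2$ of
the worst case. We also compute the best excitation obtainable by adding unconstrained
inputs to given ones. Finally, if each of $d$ clusters holds $m$ independent inputs drawn
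uniformly from a ball, with $m$ fixed, one admissible additional input per cluster gives a
uniform error constant of the optimal order $\sqrt d$, whereas the zero-sum rule gives
order at least~$d$.
\end{abstract}

\maketitle

\section{Introduction}

A model identified from data is only as reliable as the experiment behind it. For
control-affine systems, a basic step is to recover the drift and the input vector fields at
one state from a few perturbed measurements. This is an affine regression problem, and its
sensitivity is governed by the smallest singular value of a matrix $V$ built from the
applied inputs. Bilinear EDMD with flexible sampling \cite{Bold} solves one such problem
for each of many clusters of states, so the worst cluster determines the error bound.

Schmitz et al.\ \cite{Schmitz} gave a geometric certificate for this singular value. Their
main result \cite[Theorem~3.6]{Schmitz} bounds $\smin^2(V)$ by a product of factors
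$1-\cos\theta_k$, where the $\theta_k$ are subspace angles. It rests on a variant of an
eigenvalue inequality of Kaur and Lui \cite{KaurLui}, and it suggests choosing the last
input so that all inputs sum to zero. Part of this estimate can be sharpened with the
determinant bound of Hong and Pan \cite{HongPan}, see Remark~\ref{rem:earlier}. To our
knowledge, the amount of excitation that the norms and angles actually guarantee has not
been determined.

We determine it in Section~\ref{sec:main}, after formulating the problem in
Section~\ref{sec:problem}. For $m+1$ inputs in $\R^m$, $m\ge2$, Theorem~\ref{t:main} gives
a lower bound that is attained for every choice of positive norms and angles. Hence no
bound using only these quantities is larger. Evaluating this bound exactly is NP-hard
(Proposition~\ref{p:hard}), but the theorem also provides a convex program that loses at
most the factor $1+1/m$ and an explicit formula that loses at most the factor~$5$.
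Optimality is meant in the worst case over all inputs with the given norms and angles. A
particular set of inputs may be much better conditioned.

Section~\ref{sec:many} admits any number of inputs and uses their coordinates with respect
to $m$ linearly independent ones. Nesterov's rounding argument \cite{Nesterov} shows that
the resulting bound is optimal for this richer information up to the factor $\pi/2$. In
Section~\ref{sec:completion}, we compute the best excitation that unconstrained additional
inputs can achieve and propose a rule that respects a norm constraint. Along the way, we
answer the question on sums of semi-definite matrices in \cite[Remark~3.9]{Schmitz}.
Section~\ref{sec:EDMD} shows that, for uniformly distributed inputs in fixed dimension,
the proposed rule has the optimal dependence on the number of clusters, while the zero-sum
rule does not. Section~\ref{sec:examples} compares the bounds on examples.

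\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean and the spectral norm,
$\|\cdot\|_1$ for the $1$-norm, $e_k$ for the unit vectors, and $\one$ for an all-ones
vector of suitable length. A symmetric matrix $A$ has eigenvalues
$\lambda_1(A)\le\lambda_2(A)\le\cdots$, and $A\succeq B$ means that $A-B$ is positive
semi-definite. For $0\neq A\succeq0$, the smallest \emph{positive} eigenvalue is
$\lambda_{\min}(A)$. If $P_X$ is the orthogonal projection onto a subspace $X$, the angle
$\angle(y,X)\in[0,\pi/2]$ is given by $\cos\angle(y,X)=\|P_Xy\|/\|y\|$. Finally,
$[j:m]=\{j,\dots,m\}$ and $[m]=[1:m]$. Throughout, $m\ge2$.

\section{Motivation and problem formulation}\label{sec:problem}

\subsection{Affine data fitting in bilinear EDMD}

Suppose that the map $u\mapsto g_0(x)+G(x)u$ is sampled at inputs
$u_0,\dots,u_\ell\in\R^m$, $\ell\ge m$, with errors of norm at most $r_\varepsilon$. With
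\begin{equation}\label{eq:V}
U=\begin{bmatrix}u_0&\cdots&u_\ell\end{bmatrix},\qquad
V=\begin{bmatrix}\one^\top\\U\end{bmatrix}\in\R^{(m+1)\times(\ell+1)},
\end{equation}
the measurements form the matrix $Y=[\,g_0(x)\ \ G(x)\,]V+E$, where
$\|E\|\le r_\varepsilon\sqrt{\ell+1}$. If $V$ has full row rank, the least-squares estimate
$YV^\dagger$ has the error $EV^\dagger$. Thus, as in \cite[Proposition~2.1]{Schmitz},
\begin{equation}\label{eq:error}
\big\|YV^\dagger-[\,g_0(x)\ \ G(x)\,]\big\|\le r_\varepsilon\sqrt{\ell+1}\,\|V^\dagger\|
=r_\varepsilon\frac{\sqrt{\ell+1}}{\smin(V)}.
\end{equation}
With $d$ clusters and data matrices $V_1,\dots,V_d$, the relevant quantity is
$\max_i\|V_i^\dagger\|$. It is also the input-dependent factor in the kernel EDMD error
bound, see \cite[Section~2.1]{Schmitz}.

\subsection{Problem formulation: worst-case excitation}

Let $U_m=[u_1\ \cdots\ u_m]$ be invertible, and set
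\[
r_k=\|u_k\|,\qquad \theta_k=\angle\big(u_k,\spn\{u_1,\dots,u_{k-1}\}\big)\in(0,\pi/2],
\qquad k\in[m],
\]
so that $\theta_1=\pi/2$. We denote by $\cU=\cU(r,\theta)$ the set of all $m\times m$
matrices with these column norms and angles. For $\ell=m$, let
$\theta_0=\angle(\one,\ran U^\top)$. Since $\ker U$ is spanned by $(1,-v)$ with
$v=U_m^{-1}u_0$, we have
\[
\sin^2\theta_0=\frac{(1-\one^\top v)^2}{(m+1)(1+\|v\|^2)}.
\]
The matrix $V$ is invertible if and only if $\theta_0>0$, and the inputs sum to zero if and
only if $\theta_0=\pi/2$. The number $1-\cos\theta_0$ is called $\Theta(v)$ in
\cite{Schmitz}. If the inputs are numbered so that $r_1\le\dots\le r_m$, then
\cite[Theorem~3.6]{Schmitz} reads
\begin{equation}\label{eq:B0}
\smin^2(V)\ge B_0:=(1-\cos\theta_0)\cdot
\min\Big\{m+1,\ \min_{k\in[m]}r_k^2\cdot\prod_{k=2}^m(1-\cos\theta_k)\Big\}.
\end{equation}

\medskip
\noindent\textbf{Worst-case excitation problem.} Given $r_1,\dots,r_m>0$ and
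$\theta_0,\theta_2,\dots,\theta_m\in(0,\pi/2]$, find the infimum of $\smin^2(V)$ over all
$u_0,\dots,u_m\in\R^m$ with these norms and angles.
\medskip

We call such data \emph{admissible}. No ordering of the norms is assumed below.

\section{On optimal excitation bounds}

Subsection~\ref{sec:main} solves the problem just stated. Subsection~\ref{sec:many} treats
all $\ell\ge m$, and Subsection~\ref{sec:completion} concerns the choice of additional
inputs.

For $a,b>0$ and $\vartheta\in(0,\pi/2]$, we use the matrix
\[
M(a,b,\vartheta)=\begin{bmatrix}a&-\sqrt{ab}\cos\vartheta\\
-\sqrt{ab}\cos\vartheta&b\end{bmatrix}
\]
and its smaller eigenvalue
\[
\Lambda(a,b,\vartheta)=\tfrac12\Big(a+b-\sqrt{(a+b)^2-4ab\sin^2\vartheta}\Big).
\]
This is also the smaller eigenvalue of $a\,ee^\top+b\,ff^\top$, where $e,f\in\R^2$ are unit
vectors at the angle $\vartheta$. Hence $\Lambda$ is nondecreasing, concave, and positively
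homogeneous in $(a,b)$. Monotonicity and the inequality $\Lambda\ge\det M/\tr M$ give
\begin{equation}\label{eq:Lambda}
\Lambda(a,b,\vartheta)\ge(1-\cos\vartheta)\min\{a,b\},\qquad
\Lambda(a,b,\vartheta)\ge\frac{\sin^2\vartheta}{1/a+1/b}.
\end{equation}
Let $\mathcal E(\vartheta)=\{(\xi,\eta)\in[0,\infty)^2:
\xi^2-2\xi\eta\cos\vartheta+\eta^2\le1\}$. As its off-diagonal entries are nonpositive, $M$
has a nonnegative eigenvector for $\Lambda$. The substitution
$(\xi,\eta)=(\sqrt a\,x_1,\sqrt b\,x_2)$ therefore shows that
\begin{equation}\label{eq:ellipse}
\max_{(\xi,\eta)\in\mathcal E(\vartheta)}\Big(\frac{\xi^2}a+\frac{\eta^2}b\Big)
=\frac1{\Lambda(a,b,\vartheta)}.
\end{equation}
The maximum is attained exactly when $x$ is such an eigenvector with $\|x\|^2=1/\Lambda$.

\subsection{The optimal bound in terms of subspace angles}\label{sec:main}

Fix admissible data. Define $\cY_1=[-1/r_1,1/r_1]$ and, for $k\in[2:m]$,
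\begin{equation}\label{eq:Y}
\cY_k=\big\{(\xi y',\pm\eta/r_k):y'\in\cY_{k-1},\ (\xi,\eta)\in\mathcal E(\theta_k)\big\}
\subset\R^k.
\end{equation}
The set $\cY:=\cY_m$ is compact and invariant under sign changes of the coordinates. It
will turn out to contain every $y$ with $\|U_my\|\le1$ for some $U_m\in\cU$. Its size is
described by the recursions $L_1=r_1^2$, $A_1=1/r_1$, and
\begin{equation}\label{eq:rec}
L_k=\Lambda(L_{k-1},r_k^2,\theta_k),\qquad
A_k=\frac{\sqrt{A_{k-1}^2+2A_{k-1}r_k^{-1}\cos\theta_k+r_k^{-2}}}{\sin\theta_k}.
\end{equation}
The first row of $V$ and the input $u_0$ enter through the function
\[
\Phi(\tau,\alpha)=\sin\theta_0\sqrt{\tau-\frac{\alpha^2}{m+1}}
+\cos\theta_0\,\frac{\alpha}{\sqrt{m+1}},\qquad 0\le\alpha\le\sqrt{(m+1)\tau}.
\]
We consider an optimal, a convex, and an explicit constant,
\begin{align*}
\nu_\star&=\max\big\{\Phi(\|y\|^2,|\one^\top y|):y\in\cY\big\},\\
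\nuc&=\max\big\{\Phi(\|y\|^2,\alpha):y\in\cY,\ 0\le\alpha\le\|y\|_1\big\},\\
\nue&=\min\Big\{\frac1{\sqrt{L_m}},\
\frac{\sin\theta_0}{\sqrt{L_m}}+\frac{A_m\cos\theta_0}{\sqrt{m+1}}\Big\},
\end{align*}
and the associated bounds
\[
B_\bullet=\Lambda\big(m+1,\nu_\bullet^{-2},\theta_0\big),\qquad
\bullet\in\{\star,\mathrm c,\mathrm e\}.
\]
Our main result states that $B_\star$ solves the worst-case excitation problem.

\begin{theorem}[Optimal subspace-angle bound]\label{t:main}
Let $\ell=m\ge2$, and let admissible norms and angles be given.
\begin{enumerate}
\item[(i)] All inputs $u_0,\dots,u_m\in\R^m$ with these norms and angles satisfy
\[
\smin^2(V)\ \ge\ B_\star\ \ge\ \Bc\ \ge\ \Be\ \ge\ B_0.
\]
\item[(ii)] There are inputs with these norms and angles such that $\smin^2(V)=B_\star$.
\item[(iii)] We have $B_\star\le(1+\frac1m)\Bc$ and $B_\star\le5\Be$.
\end{enumerate}
In particular, if the inputs sum to zero, then $\Bc=\Be=\min\{m+1,L_m\}$, and this bound is
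optimal up to the factor $1+\frac1m$.
\end{theorem}

The proof relies on the following lemma, which turns an optimization over matrices into
one over $\cY$. The lemma and the theorem are proved in the Appendix.

\begin{lemma}\label{l:Y}
The set $\cY$ has the following properties.
\begin{enumerate}
\item[(a)] If $U_m\in\cU$ and $\|U_my\|\le1$, then $y\in\cY$.
\item[(b)] Every convex function $\R^m\to\R$ attains its maximum over $\cY$ at a point $y$
such that $\|U_my\|=1$ for some $U_m\in\cU$.
\item[(c)] We have $\max_{y\in\cY}\|y\|^2=1/L_m$ and $\max_{y\in\cY}\|y\|_1=A_m$. Moreover,
$\min_{U_m\in\cU}\smin^2(U_m)=L_m$.
\item[(d)] The set $\cT=\{(y_1^2,\dots,y_m^2):y\in\cY\}$ is convex. It consists of all
$t\ge0$ for which there are $s_0=0$, $s_1,\dots,s_{m-1}\ge0$, $s_m=1$ with
\begin{equation}\label{eq:T}
s_k\ge s_{k-1}-2r_k\cos\theta_k\sqrt{s_{k-1}t_k}+r_k^2t_k,\qquad k\in[m].
\end{equation}
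\end{enumerate}
\end{lemma}

\begin{remark}[Computation]
Evaluating $\Be$ takes $O(m)$ arithmetic operations and square roots. By
Lemma~\ref{l:Y}(d), $\nuc$ is the maximum of the concave function
$\Phi(\sum_kt_k,\alpha)$ subject to \eqref{eq:T} and $0\le\alpha\le\sum_k\sqrt{t_k}$. With
one auxiliary variable for each square root, this is a second-order cone program with
$O(m)$ variables and constraints.
\end{remark}

\begin{remark}[Earlier bounds]\label{rem:earlier}
The first step in the proof of \eqref{eq:B0} in \cite{Schmitz} is the inequality
\begin{equation}\label{eq:first}
\smin^2(V)\ge(1-\cos\theta_0)\min\{m+1,\smin^2(U_m)\}.
\end{equation}
The bound of Hong and Pan \cite{HongPan} states that
\[
\smin^2(U_m)\ge\Big(\frac{m-1}m\Big)^{m-1}\min_{k\in[m]}r_k^2\cdot\prod_{k=2}^m\sin^2\theta_k,
\]
and inserting it into \eqref{eq:first} can already improve on $B_0$ exponentially. By
Lemma~\ref{l:Y}(c), $L_m$ is at least the Hong--Pan bound, so by \eqref{eq:Lambda} $\Be$
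also dominates this combination. In Section~\ref{sec:ex2}, $\Be$ exceeds even the
right-hand side of \eqref{eq:first} by a factor of order $m$. Columnwise updates by
$2\times2$ eigenvalue problems, as in \eqref{eq:rec}, are familiar from incremental
condition estimation \cite{Bischof}.
\end{remark}

Unless $\mathrm P=\mathrm{NP}$, no efficient method evaluates the optimal bound exactly.

\begin{proposition}[Hardness]\label{p:hard}
Given admissible data with rational $r_k^2$ and $\cos^2\theta_k$, it is NP-hard to decide
whether $B_\star\le1$. This holds even if $\theta_0=\pi/2$ and $r_1\le\dots\le r_m$.
\end{proposition}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}: given integers
$a_1\ge\dots\ge a_m\ge1$, decide whether $\sum_k\pm a_k=0$ for some signs. Put
$S_k=\sum_{j\le k}a_j^2$, $c=S_m+1$, $\theta_0=\pi/2$, and
\begin{equation}\label{eq:instance}
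r_k^2=c-a_k^2,\qquad \cos^2\theta_k=\frac{a_k^2S_{k-1}}{(c-S_{k-1})(c-a_k^2)},\qquad k\in[m].
\end{equation}
The denominator exceeds the numerator by $c(c-S_k)>0$, so the data are admissible. For
$k\ge2$ and $w_k=(\sqrt{S_{k-1}},a_k)^\top$, we have
\[
M(c-S_{k-1},r_k^2,\theta_k)=cI-w_kw_k^\top.
\]
The smaller eigenvalue $c-S_k$ of this matrix is simple, with eigenvector $w_k$. Thus
$L_k=c-S_k$ for all $k$, and $L_m=1$.

By \eqref{eq:ellipse}, a point $(\xi y',\pm\eta/r_k)$ as in \eqref{eq:Y} has maximal norm
in $\cY_k$ if and only if $(\xi/\sqrt{L_{k-1}},\eta/r_k)^\top=w_k/\sqrt{S_kL_k}$ and $y'$
has maximal norm in $\cY_{k-1}$. By induction, the points of maximal norm in $\cY_k$ are
those with $|y_j|=a_j/\sqrt{S_kL_k}$ for all $j\le k$. Consequently,
\[
\nu_\star^2=\max_{y\in\cY}\Big(\|y\|^2-\frac{(\one^\top y)^2}{m+1}\Big)\le1,
\]
with equality if and only if the \textsc{Partition} instance is solvable. The claim follows
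from $B_\star=\min\{m+1,\nu_\star^{-2}\}$.
\end{proof}

\subsection{Arbitrarily many inputs}\label{sec:many}

Adding columns to $V$ cannot decrease $\lambda_1(VV^\top)$, so Theorem~\ref{t:main}(i) also
gives a bound for $\ell>m$. That bound does not grow with the amount of data, and it sees
$u_0$ only through $\theta_0$. We now use all coordinates $Z=U_m^{-1}U$. Put
\[
H=\begin{bmatrix}\one^\top\\Z\end{bmatrix}\begin{bmatrix}\one^\top\\Z\end{bmatrix}^\top,
\qquad
B_Z=\inf_{U_m'\in\cU}\smin^2\left(\begin{bmatrix}\one^\top\\U_m'Z\end{bmatrix}\right).
\]
By definition, $B_Z$ is the best bound in terms of $r$, $\theta$, and $Z$. For
$\delta=(\delta_0,\dots,\delta_m)\in(0,\infty)^{m+1}$, let $L_m(\delta)$ be the result of
the first recursion in \eqref{eq:rec} with each $r_k^2$, $k\in[m]$, replaced by
$\delta_kr_k^2$. It is concave in $\delta$, because $\Lambda$ is concave and nondecreasing.
Hence
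\[
\Bs=\sup\big\{\min\{\delta_0,L_m(\delta)\}:\delta>0,\ H\succeq\diag(\delta)\big\}
\]
is the value of a convex problem, and every feasible $\delta$ yields a certificate.

\begin{theorem}\label{t:many}
Let $\ell\ge m$, let $U_m$ be invertible, and let $V$ have full row rank. Then
\[
\smin^2(V)\ \ge\ B_Z\ \ge\ \Bs\ \ge\ \frac2\pi B_Z.
\]
\end{theorem}

\begin{proof}
The first inequality is immediate. For $U_m'\in\cU$, let $V'$ be the matrix in the
definition of $B_Z$, and let $D=\diag(1,U_m')$. Then $V'V'^\top=DHD^\top$, and $H$ is
positive definite. For feasible $\delta$, we get $V'V'^\top\succeq D\diag(\delta)D^\top$.
The matrix $U_m'\diag(\delta_1,\dots,\delta_m)^{1/2}$ has the angles $\theta_k$ and the
squared column norms $\delta_kr_k^2$. Lemma~\ref{l:Y}(c) thus gives
$\smin^2(V')\ge\min\{\delta_0,L_m(\delta)\}$, and so $B_Z\ge\Bs$.

For the last inequality, Lemma~\ref{l:Y}(d) allows us to follow Nesterov's argument for
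convex constraints on squared variables \cite{Nesterov}. The sets
\[
\cT'=\{(t_0,(1-t_0)t):t_0\in[0,1],\ t\in\cT\},\qquad
\mathcal W=\{w\in\R^{m+1}:\diag(w)\succeq H^{-1}\}
\]
are convex, and $\cT'$ is compact. The map $w_k=1/\delta_k$ is a bijection between the
feasible $\delta$ and $\mathcal W$. Replacing $r_k$ by $\sqrt{\delta_k}\,r_k$ divides the
$k$th coordinate of $\cY$ by $\sqrt{\delta_k}$. Hence Lemma~\ref{l:Y}(c) shows
$\max_{t\in\cT'}w^\top t=\max\{1/\delta_0,1/L_m(\delta)\}$. By the minimax theorem
\cite{Sion},
\begin{equation}\label{eq:minimax}
\frac1{\Bs}=\inf_{w\in\mathcal W}\max_{t\in\cT'}w^\top t
=\sup_{t\in\cT'}\inf_{w\in\mathcal W}w^\top t.
\end{equation}

Fix $t\in\cT'$ and put $T=\diag(t)^{1/2}$. The inner infimum is a strictly feasible
semi-definite program with finite value. By duality, it equals $\tr(H^{-1}X)$ for some
$X\succeq0$ with diagonal $t$. Write $X=TCT$, where $C\succeq0$ has unit diagonal, and let
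$\epsilon$ be the vector of signs of a centered Gaussian vector with covariance $C$. Then
\[
\mathbb E[\epsilon\epsilon^\top]=\tfrac2\pi(\arcsin C_{ij})_{i,j}\succeq\tfrac2\pi C
\]
by the power series of $\arcsin$ and the Schur product theorem. So some realization
$z=T\epsilon$ satisfies $z^\top H^{-1}z\ge\frac2\pi\tr(H^{-1}X)$. It has the form
$z=(z_0,\sqrt{1-z_0^2}\,y)$ with $y\in\cY$. For fixed $z_0$, the expression
$z^\top H^{-1}z$ is convex in $y$. By Lemma~\ref{l:Y}(b), we may therefore assume
$\|U_m'y\|=1$ for some $U_m'\in\cU$. Then $\|Dz\|=1$, and
\[
\tfrac2\pi\tr(H^{-1}X)\le z^\top H^{-1}z=(Dz)^\top(V'V'^\top)^{-1}(Dz)\le1/B_Z.
\]
Together with \eqref{eq:minimax}, this proves the claim.
\end{proof}

Unlike \eqref{eq:B0}, this bound benefits from additional data. For instance, applying
every input $k$ times multiplies $H$, and hence $\Bs$, by $k$.

\subsection{Completing a given set of inputs}\label{sec:completion}

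The zero-sum rule $u_0=-U_m\one$ maximizes $B_0$, but in general it does not maximize
$\smin(V)$. Optimal completions by vectors that are constrained only in norm are studied
in frame theory and experimental design \cite{Massey,Fickus,Kleywegt}. Here, every new
column of $V$ must have first entry $1$. The next result shows that this restriction merely
caps the interlacing bound at $\ell+1$.

\begin{theorem}[Optimal completion]\label{t:completion}
Let $\ell\ge m$ and $k\in[m]$. Let $u_k,\dots,u_\ell\in\R^m$ be arbitrary, and let $W$
consist of the corresponding columns of $V$. Then
\[
\sup_{u_0,\dots,u_{k-1}\in\R^m}\smin^2(V)=\min\{\ell+1,\lambda_{k+1}(WW^\top)\}.
\]
In particular, for $\ell=m$ and $k=1$ the supremum is $\min\{m+1,\mu\}$, where
\begin{equation}\label{eq:mu}
\mu=\lambda_1(U_m^\top U_m+\one\one^\top).
\end{equation}
\end{theorem}

\begin{proof}
The upper left entry of $VV^\top$ is $\ell+1$, and $VV^\top-WW^\top$ has rank at most $k$.
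With eigenvalue interlacing, this gives ``$\le$''.

Conversely, let $t>0$ be smaller than the right-hand side and such that
$\gamma:=\ell+1-k-t\neq0$. Put
\[
b=\sum_{j=k}^\ell u_j,\qquad T=\begin{bmatrix}1&0\\-b/\gamma&I\end{bmatrix}.
\]
Then $T(WW^\top-tI)T^\top=\diag(\gamma,R)$ for a symmetric matrix $R$. By Sylvester's law
of inertia, $\diag(\gamma,R)$ has at most $k$ nonpositive eigenvalues. Write the free
inputs as $u_j=b/\gamma+f_j$, and let $F=[f_0\ \cdots\ f_{k-1}]$. Then
\[
T(VV^\top-tI)T^\top=\begin{bmatrix}\gamma+k&(F\one)^\top\\F\one&R+FF^\top\end{bmatrix}.
\]
Since $\gamma+k>0$, this matrix is positive definite if and only if $R+FKF^\top$ is, where
$K=I_k-\one\one^\top/(\gamma+k)$. The eigenvalues of $K$ are $\gamma/(\gamma+k)$ and, $k-1$
times, $1$. For either sign of $\gamma$, the matrix $K$ thus has at least as many positive
eigenvalues as $R$ has nonpositive ones. Hence we can choose $F$ so that $FKF^\top$ is an
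arbitrarily large multiple of the spectral projection of $R$ for $(-\infty,0]$. This gives
$\smin^2(V)>t$, and ``$\ge$'' follows. For $\ell=m$ and $k=1$, we have
$\lambda_2(WW^\top)=\lambda_1(W^\top W)=\mu$.
\end{proof}

To handle input constraints, we use the following lemma. Recall that the Friedrichs angle
$\vartheta\in(0,\pi/2]$ between subspaces $X,Y\subset\R^n$ is defined by letting
$\cos\vartheta$ be the maximum of $|\langle x,y\rangle|$ over all $x\in X$ and $y\in Y$
that are orthogonal to $X\cap Y$ and have norm at most one.

\begin{lemma}\label{l:sum}
Let $P,Q\succeq0$ be nonzero, and let $\vartheta$ be the Friedrichs angle between their
ranges. Then
$\lambda_{\min}(P+Q)\ge\Lambda(\lambda_{\min}(P),\lambda_{\min}(Q),\vartheta)$.
\end{lemma}

\begin{proof}
Let $X=\ran P$, $Y=\ran Q$, $a=\lambda_{\min}(P)$, and $b=\lambda_{\min}(Q)$. Any
$z\in\ran(P+Q)$ can be written as $z=x+y$ with $x\in X$ and $y\in Y\cap(X\cap Y)^\perp$.
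Then $|\langle x,y\rangle|\le\|x\|\|y\|\cos\vartheta$, so \eqref{eq:ellipse} yields
$\|x\|^2/a+\|y\|^2/b\le\|z\|^2/\Lambda(a,b,\vartheta)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|z\|^4=\big(\langle P_Xz,x\rangle+\langle P_Yz,y\rangle\big)^2
&\le\big(a\|P_Xz\|^2+b\|P_Yz\|^2\big)\Big(\frac{\|x\|^2}a+\frac{\|y\|^2}b\Big)\\
&\le z^\top(P+Q)z\cdot\frac{\|z\|^2}{\Lambda(a,b,\vartheta)}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
In view of \eqref{eq:Lambda}, Lemma~\ref{l:sum} extends \cite[Lemma~3.8]{Schmitz} to
matrices of any rank, as asked in \cite[Remark~3.9]{Schmitz}. Nonsingular sums are treated
in \cite{KaurLui}. The lemma can also be derived from the classical normal form for two
subspaces \cite{Halmos}.
\end{remark}

Now let the inputs be confined to the ball $\mathbb U=\{u\in\R^m:\|u\|\le r_u\}$,
$0<r_u<\infty$. The zero-sum input need not belong to $\mathbb U$, but the following one
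does.

\begin{proposition}[Normal completion]\label{p:normal}
Let $u_1,\dots,u_m$ be affinely independent, i.e., $\mu>0$ in \eqref{eq:mu}. Let $w$ be a
unit normal of their affine hull, oriented so that $h:=\langle w,u_1\rangle\ge0$, and let
$\varrho=\min\{1,r_u\}$. Then $u_0=-\varrho w\in\mathbb U$ yields
\[
\|V^{-1}\|^2\le\varrho^{-2}(1+2/\mu).
\]
Every $u_0\in\R^m$ for which $V$ is invertible satisfies $\|V^{-1}\|^2\ge1/\mu$.
\end{proposition}

\begin{proof}
Let $z$ be the first column of $V$, and let $W$ consist of the other columns. The vector
$(h,-w)$ spans $(\ran W)^\perp$. Hence $\vartheta=\angle(z,\ran W)$ satisfies
\[
\sin^2\vartheta=\frac{(h+\varrho)^2}{(1+h^2)(1+\varrho^2)}\ge\frac{\varrho^2}{1+\varrho^2}.
\]
So $V$ is invertible. Lemma~\ref{l:sum} with $P=zz^\top$ and $Q=WW^\top$, together with
\eqref{eq:Lambda}, gives
\[
\|V^{-1}\|^2\le\frac{1+\varrho^2}{\varrho^2}\Big(\frac1{1+\varrho^2}+\frac1\mu\Big)
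\le\frac{1+2/\mu}{\varrho^2}.
\]
The last statement follows from Theorem~\ref{t:completion}.
\end{proof}

\section{Uniform error bounds for bilinear EDMD}\label{sec:EDMD}

Consider $d$ clusters with $m+1$ inputs each, and put
$\Gamma_d=\max_{i\in[d]}1/\smin(V_i)\in(0,\infty]$. The error bounds for generator and
kernel EDMD in \cite[Section~4]{Schmitz} use \eqref{eq:B0} only to estimate
$1/\smin(V_i)$. Any of the bounds $B_\star$, $\Bc$, $\Be$, $\Bs$ can therefore take the
place of $B_0$ there, and likewise in \eqref{eq:error}.

A finer resolution of the state space requires more clusters, so the growth of $\Gamma_d$
with $d$ matters. We consider the situation of \cite[Section~5.2]{Schmitz}, in which one
input is appended to $m$ random ones.

\begin{theorem}[Growth with the number of clusters]\label{t:random}
Let $u_{ik}$, $i\in[d]$, $k\in[m]$, be independent and uniformly distributed on
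$\mathbb U$. There are $c,C,s_0>0$, depending only on $m\ge2$ and $r_u$, such that the
following holds for all $d\ge1$ and $s\ge s_0$.
\begin{enumerate}
\item[(a)] If each $u_{i0}$ is chosen as in Proposition~\ref{p:normal}, then
$\mathbb P(\Gamma_d\ge s)\le Cd/s^2$.
\item[(b)] For every measurable choice of the $u_{i0}\in\R^m$, we have
$\mathbb P(\Gamma_d<s)\le e^{-cd/s^2}$.
\item[(c)] If $u_{i0}=-\sum_{k=1}^mu_{ik}$ for all $i$, then
$\mathbb P(\Gamma_d<s)\le e^{-cd/s}$.
\end{enumerate}
\end{theorem}

In probability, the normal completion thus achieves the order $\sqrt d$, no rule achieves a
smaller order, and the zero-sum rule has order at least $d$.

\begin{proof}
Let $u$ be uniform on $\mathbb U$, and let $\mathcal A$ be an affine subspace of
codimension $j\in\{1,2\}$. Fubini's theorem gives
$\mathbb P(\dist(u,\mathcal A)\le\varepsilon)\le C'\varepsilon^j$. If $\mathcal A$ contains
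a point of norm at most $r_u/2$ and $\varepsilon\le r_u/4$, it also gives the lower bound
$c'\varepsilon^j$. Here $c',C'>0$ depend only on $m$ and $r_u$. We consider one cluster and
drop the index $i$. Almost surely, $u_1,\dots,u_m$ are linearly independent.

(a) Let $s\ge\sqrt2/\varrho$ and $\|V^{-1}\|\ge s$. Proposition~\ref{p:normal} gives
$\mu\le\varepsilon^2$ with $\varepsilon=2/(\varrho s)$. So there is a unit vector $x$ with
$|\one^\top x|\le\varepsilon$ and $\|U_mx\|\le\varepsilon$. Choose $k$ with
$|x_k|\ge m^{-1/2}$ and any $k'\neq k$, and let $x'=x-(\one^\top x)e_{k'}$. Then
$\one^\top x'=0$ and $x_k'=x_k$, whence
\[
\dist\big(u_k,\aff\{u_j:j\in[m]\setminus\{k\}\}\big)\le\frac{\|U_mx'\|}{|x_k|}
\le\sqrt m\,(1+r_u)\,\varepsilon.
\]
This affine hull has codimension two and is independent of $u_k$. A union bound over $k$
and over the clusters proves (a).

(b) Testing \eqref{eq:mu} with vectors $x$ such that $\one^\top x=0$ and $x_m=1$ shows that
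$\sqrt\mu\le\dist(u_m,\aff\{u_1,\dots,u_{m-1}\})$. The event $\|u_1\|\le r_u/2$ has
probability $2^{-m}$. Thus $\mathbb P(\sqrt\mu\le1/s)\ge2^{-m}c'/s^2$ for $s\ge4/r_u$. If
$\sqrt\mu\le1/s$, then $\smin(V)\le1/s$ for every $u_0$, by Theorem~\ref{t:completion}.
These events are independent across the clusters, and (b) follows.

(c) Let $g$ be a unit normal of the hyperplane $\mathcal A=\spn\{u_1,\dots,u_{m-1}\}$. The
zero-sum rule gives $\langle g,u_0\rangle=-\langle g,u_m\rangle$. Applying $V^\top$ to
$(0,g)$, we find $\smin(V)\le\sqrt2\dist(u_m,\mathcal A)$. As $0\in\mathcal A$, this is at
most $1/s$ with probability at least $c'/(\sqrt2s)$ for $s\ge4/r_u$. Independence across
the clusters proves (c).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Inputs that sum to zero}

Let $r_k=1$ for all $k$, $\theta_2=\dots=\theta_m=\vartheta$, and $\theta_0=\pi/2$. Then
$B_0=(1-\cos\vartheta)^{m-1}$, while the second inequality in \eqref{eq:Lambda} gives
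$\Be=L_m\ge m^{-1}\sin^{2(m-1)}\vartheta$. Hence $\Be/B_0\ge(1+\cos\vartheta)^{m-1}/m$.

Next, consider the vertices of a centered regular simplex with $\|u_j\|^2=m$. This design
is optimal, with $\smin^2(V)=m+1$, see \cite[Proposition~3.5]{Schmitz}. Here
$U_m^\top U_m=(m+1)I-\one\one^\top$, and the norms and angles are those of
\eqref{eq:instance} with all $a_k=1$. In particular, $\cos\theta_k\ge\sqrt{k-1}/m$, and
\[
B_0\le m\exp\Big(-\frac{2(m-1)^{3/2}}{3m}\Big),\qquad\text{whereas}\qquad\Be=1.
\]
In these two examples, the combination described in Remark~\ref{rem:earlier} yields a
comparable gain. This is not so in the next two.

\subsection{Inputs of different amplitudes}\label{sec:ex2}

Let $u_0=0$, $u_1=e_1$, and $u_k=\sqrt m\,e_k$ for $k\in[2:m]$. Then
$\sin^2\theta_0=1/(m+1)$, $L_m=\smin^2(U_m)=1$, and $A_m^2<2$. So
$\nue^2\le(1+\sqrt2)^2/(m+1)$, and \eqref{eq:Lambda} gives
\[
\Be\ge\frac1{1+(1+\sqrt2)^2}>\frac17
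\]
in every dimension. In contrast, the right-hand side of \eqref{eq:first} is at most
$1/(m+1)$, even though it uses the exact value of $\smin(U_m)$.

\subsection{One small input}

Let $u_0=e_1$, $u_1=\varepsilon e_1$, and $u_k=e_k$ for $k\in[2:m]$, where
$0<\varepsilon<1$. The right-hand sides of \eqref{eq:B0} and \eqref{eq:first} are at most
$\varepsilon^2$. All matrices in $\cU$ differ from $U_m$ by an orthogonal left factor, so
$B_Z=\smin^2(V)$. Theorem~\ref{t:many} gives $\Bs\ge\frac2\pi\smin^2(V)$, and the
right-hand side has a positive limit as $\varepsilon\to0$. The zero-sum choice of $u_0$
would give $\smin^2(V)\le2\varepsilon^2$ instead.

\section{Conclusions}

For $m+1$ inputs in $\R^m$, we determined the excitation guaranteed by the norms and
subspace angles of \cite{Schmitz}. The optimal bound is NP-hard to evaluate exactly, but a
small convex program approximates it within $1+1/m$. For larger data sets with known
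coordinates, we obtained a bound within $\pi/2$ of the worst case. For sequential data
collection, we found the best value attainable with unconstrained inputs. We also gave an
admissible rule whose uniform error constant grows at the optimal rate in the number of
clusters when the given inputs are uniformly distributed and $m$ is fixed.

\section{Appendix}

It remains to prove Lemma~\ref{l:Y} and to deduce Theorem~\ref{t:main} from it.

\begin{proof}[Proof of Lemma~\ref{l:Y}]
(a) and (d). Let $k\ge2$ and $\rho_k\ge0$. By \eqref{eq:Y}, a vector $y\in\R^k$ belongs to
$\rho_k\cY_k$ if and only if there is $\rho_{k-1}\ge0$ with
$(y_1,\dots,y_{k-1})\in\rho_{k-1}\cY_{k-1}$ and
\begin{equation}\label{eq:rho}
\rho_k^2\ge\rho_{k-1}^2-2\rho_{k-1}r_k|y_k|\cos\theta_k+r_k^2y_k^2.
\end{equation}
This includes the case $\rho_k=0$, because the right-hand side is a positive definite form
in $(\rho_{k-1},|y_k|)$. For $k=1$, membership in $\rho_1\cY_1$ is \eqref{eq:rho} with
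$\rho_0=0$. Hence $y\in\cY$ if and only if \eqref{eq:rho} holds for all $k\in[m]$ with some
$\rho_0=0$, $\rho_1,\dots,\rho_{m-1}\ge0$, $\rho_m=1$.

With $s_k=\rho_k^2$ and $t_k=y_k^2$, this is \eqref{eq:T}. The geometric mean is concave
and $\cos\theta_k\ge0$, so (d) follows. For (a), take $\rho_k=\|\sum_{j\le k}y_ju_j\|$ for
$k<m$, and use $|\langle z,u_k\rangle|\le\|z\|r_k\cos\theta_k$ for
$z\in\spn\{u_1,\dots,u_{k-1}\}$.

(b) We show the following by induction on $k$. For each $y\in\cY_k$, there are
$u_1,\dots,u_k$ with the prescribed norms and angles that span $\spn\{e_1,\dots,e_k\}$, and
$\hat y\in\R^k$, such that
\[
\hat y_j\ge|y_j|\quad\text{for all }j\le k,\qquad\Big\|\sum_{j\le k}\hat y_ju_j\Big\|=1.
\]
For $k=1$, take $u_1=r_1e_1$ and $\hat y_1=1/r_1$. Now let $y=(\xi y',\pm\eta/r_k)$ as in
\eqref{eq:Y}. The induction hypothesis for $y'$ provides a unit vector
$z=\sum_{j<k}\hat y_j'u_j$. Choose $\hat\xi\ge\xi$ and $\hat\eta\ge\eta$ with
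$\hat\xi^2-2\hat\xi\hat\eta\cos\theta_k+\hat\eta^2=1$. This is done by scaling $(\xi,\eta)$
if it is nonzero, and by taking $(1,0)$ otherwise. Then
\[
u_k=r_k(-\cos\theta_k\,z+\sin\theta_k\,e_k),\qquad\hat y=(\hat\xi\hat y',\hat\eta/r_k)
\]
have the required properties.

Apply this with $k=m$ to a maximizer $y$ of the convex function. Since $y$ lies in the box
$\prod_j[-\hat y_j,\hat y_j]$, some vertex $\tilde y$ of the box has at least the same
function value. Changing the signs of columns preserves $\cU$, so $\|U_m\tilde y\|=1$ for
some $U_m\in\cU$. By (a), $\tilde y\in\cY$.

(c) The identity $\max_{\cY_k}\|y\|^2=1/L_k$ follows by induction from \eqref{eq:Y} and
\eqref{eq:ellipse}. Likewise, if $\max_{\cY_{k-1}}\|y\|_1=A_{k-1}$, then
$\max_{\cY_k}\|y\|_1$ is the maximum of $b^\top x$ over $x\in\mathcal E(\theta_k)$, where
$b=(A_{k-1},1/r_k)^\top$. Let $M=M(1,1,\theta_k)$. On the full ellipse $x^\top Mx\le1$, the
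maximum is $(b^\top M^{-1}b)^{1/2}=A_k$. It is attained at a positive multiple of
$M^{-1}b\ge0$, and thus in $\mathcal E(\theta_k)$. The last claim follows from (a), (b),
and $\smin^{-2}(U_m)=\max\{\|y\|^2:\|U_my\|\le1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The proof has four steps. Vectors in $\R^{m+1}$ are indexed by $[0:m]$. For $y\in\R^m$, we
write $\bar y=(0,y)\in\R^{m+1}$, and $\Pi$ denotes the orthogonal projection of $\R^{m+1}$
onto $\{\one\}^\perp$. The function
\[
N(y):=\Phi(\|y\|^2,|\one^\top y|)
=\sin\theta_0\,\|\Pi\bar y\|+\cos\theta_0\frac{|\one^\top y|}{\sqrt{m+1}}
\]
is a norm on $\R^m$, and $\nu_\star=\max_{\cY}N$.

\smallskip
\emph{Step 1: $\smin^2(V)\ge B_\star$.} Let $p$ solve $\one^\top p=1$ and $Up=0$. Since $p$
spans $\ker U=(\ran U^\top)^\perp$, we have $\sin\theta_0=1/(\sqrt{m+1}\,\|p\|)$. Therefore
\begin{equation}\label{eq:p}
p=\frac{\one}{m+1}+q,\qquad q\perp\one,\qquad\|q\|=\frac{\cot\theta_0}{\sqrt{m+1}}.
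\end{equation}
Let $x\in\R^{m+1}$, and put $c=\one^\top x$, $y=U_m^{-1}Ux$, and $\omega=\|U_my\|$. Then
$\|Vx\|^2=c^2+\omega^2$, and Lemma~\ref{l:Y}(a) gives $N(y)\le\nu_\star\omega$. As
$x-\bar y\in\ker U$, we have
\[
x=\bar y+(c-\one^\top y)p=\frac c{m+1}\one+\big(\Pi\bar y+(c-\one^\top y)q\big),
\]
and the last two summands are orthogonal. Consequently,
\begin{equation}\label{eq:key}
\begin{split}
\|x\|^2&\le\frac{c^2}{m+1}+\big(\|\Pi\bar y\|+(|c|+|\one^\top y|)\|q\|\big)^2\\
&=\frac{c^2}{m+1}+\frac1{\sin^2\theta_0}\Big(N(y)+\frac{|c|\cos\theta_0}{\sqrt{m+1}}\Big)^2\\
&\le\frac1{\sin^2\theta_0}\Big(\frac{c^2}{m+1}
+\frac{2\nu_\star\cos\theta_0}{\sqrt{m+1}}|c|\,\omega+\nu_\star^2\omega^2\Big)\\
&=\begin{bmatrix}|c|&\omega\end{bmatrix}M(m+1,\nu_\star^{-2},\theta_0)^{-1}
\begin{bmatrix}|c|\\\omega\end{bmatrix}\le\frac{\|Vx\|^2}{B_\star}.
\end{split}
\end{equation}

\smallskip
\emph{Step 2: the bound is attained.} By Lemma~\ref{l:Y}(b), there are $U_m\in\cU$ and
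$y^\star$ with $\|U_my^\star\|=1$ and $N(y^\star)=\nu_\star$. Replacing $y^\star$ by
$-y^\star$ if necessary, we assume $\one^\top y^\star\le0$. The vector $\Pi\bar y^\star$ is
nonzero, and its entry with index $0$ is $-\one^\top y^\star/(m+1)\ge0$. Define
\[
q=\frac{\cot\theta_0}{\sqrt{m+1}}\,\frac{\Pi\bar y^\star}{\|\Pi\bar y^\star\|},\qquad
p=\frac{\one}{m+1}+q,\qquad u_0=-\frac1{p_0}\sum_{k=1}^mp_ku_k,
\]
which is possible because $p_0\ge1/(m+1)$. Then $Up=0$, $\one^\top p=1$, and \eqref{eq:p}
holds. So these inputs have the prescribed angle $\theta_0$.

Let $(c,\omega)$ be a nonnegative eigenvector of $M(m+1,\nu_\star^{-2},\theta_0)$ for the
eigenvalue $B_\star$. Put $y=\omega y^\star$ and $x=\bar y+(c-\one^\top y)p$, so that
$\one^\top x=c$ and $Ux=U_my$. Then $c-\one^\top y=|c|+|\one^\top y|$, both $\Pi\bar y$ and
$q$ are nonnegative multiples of $\Pi\bar y^\star$, and $N(y)=\nu_\star\omega$. Equality
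thus holds throughout \eqref{eq:key}, with $x\neq0$. This proves (ii).

\smallskip
\emph{Step 3: ordering of the bounds.} Since $|\one^\top y|\le\|y\|_1$, we have
$\nu_\star\le\nuc$. The Cauchy--Schwarz inequality gives $\Phi(\tau,\alpha)\le\sqrt\tau$,
and clearly $\Phi(\tau,\alpha)\le\sqrt\tau\sin\theta_0+\alpha\cos\theta_0/\sqrt{m+1}$. With
Lemma~\ref{l:Y}(c), we obtain $\nuc\le\nue$. Monotonicity of $\Lambda$ yields
$B_\star\ge\Bc\ge\Be$.

By \eqref{eq:Lambda} and $\nue^{-2}\ge L_m$, we have
$\Be\ge(1-\cos\theta_0)\min\{m+1,L_m\}$. Moreover,
$L_k\ge(1-\cos\theta_k)\min\{L_{k-1},r_k^2\}$, and induction shows
$L_m\ge\min_kr_k^2\cdot\prod_{k=2}^m(1-\cos\theta_k)$. Hence $\Be\ge B_0$, which completes
(i). If $\theta_0=\pi/2$, the choice $\alpha=0$ gives $\nuc=\nue=L_m^{-1/2}$, and so
$\Bc=\Be=\min\{m+1,L_m\}$.

\smallskip
\emph{Step 4: the approximation factors.} For $\kappa\ge1$, we have
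$\Lambda(a,\kappa b,\vartheta)\le\kappa\Lambda(a,b,\vartheta)$. It thus suffices to show
\[
\nuc^2\le\big(1+\tfrac1m\big)\nu_\star^2\qquad\text{and}\qquad\nue^2\le5\nu_\star^2.
\]

Let $(y,\alpha)$ attain $\nuc$. Then $y\neq0$, and we may assume $y\ge0$. Define
$0<\varphi\le\psi\le\pi/2$ by
\[
\one^\top y=\sqrt{m+1}\,\|y\|\cos\varphi,\qquad\alpha=\sqrt{m+1}\,\|y\|\cos\psi.
\]
Then $\nuc=\|y\|\cos(\psi-\theta_0)$ and $N(y)=\|y\|\cos(\varphi-\theta_0)$. If
$\theta_0\le\varphi$, it follows that $\nuc\le N(y)\le\nu_\star$.

Suppose $\theta_0>\varphi$. Pass from $\one$ to $-\one$ in $\{\pm1\}^{m+1}$ by changing one
sign at a time. Consecutive sign vectors enclose the angle $2\gamma$, where
$\gamma=\arcsin(1/\sqrt{m+1})$. The angle in $[0,\pi]$ between the current sign vector and
$\bar y$ starts at $\varphi<\theta_0$ and ends at $\pi-\varphi>\theta_0$. By the triangle
inequality on the sphere, it changes by at most $2\gamma$ in each step. So some sign vector
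$\epsilon$ encloses an angle $\psi'$ with $\bar y$ such that $|\psi'-\theta_0|\le\gamma$.
The vector $y'=(\epsilon_ky_k)_{k\in[m]}$ lies in $\cY$ and satisfies
$\one^\top y'=\sqrt{m+1}\,\|y\|\cos\psi'$. Therefore
\begin{align*}
\nu_\star\ge N(y')&=\|y\|\big(\sin\theta_0\sin\psi'+\cos\theta_0\,|\cos\psi'|\big)\\
&\ge\|y\|\cos(\psi'-\theta_0)\ge\|y\|\cos\gamma\ge\sqrt{\frac m{m+1}}\;\nuc.
\end{align*}

For the second inequality, take $y\in\cY$ with $\|y\|^2=1/L_m$. Choose the signs of its
entries successively, each opposite to that of the current partial sum. Then
$|\one^\top y|\le\max_k|y_k|\le\|y\|$, and so
$\nu_\star\ge\sqrt{m/(m+1)}\,L_m^{-1/2}\sin\theta_0$. Taking instead $y\in\cY$ with $y\ge0$
and $\|y\|_1=A_m$ gives $\nu_\star\ge A_m\cos\theta_0/\sqrt{m+1}$. Together, these yield
\[
\nue^2\le\Big(1+\sqrt{1+\tfrac1m}\Big)^2\nu_\star^2\le5\nu_\star^2,
\]
because $m\ge2$. This proves (iii).
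\end{proof}

\end{document}
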